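# Noisy Interactions Destroy the Volume Law in the Driven Quantum Symmetric Simple Exclusion Process

Claude

*Autonomous unpublished manuscript*

## Abstract

**The steady state of the open quantum symmetric simple exclusion process (QSSEP) has an extensive mutual information. We determine when this survives a noisy nearest-neighbour density interaction of strength $g$, on a chain of $N$ sites between reservoirs at any two distinct densities in $(0,1)$. We prove that the mean relative entropy of the steady state of a single noise realization, with respect to local equilibrium, is at most $C\xi\log(eN/\xi)$. Here $\xi$ is the coherence length $g^{-1/2}$, cut off at $1$ and at $N$. The mean mutual information obeys the same bound, so at fixed $g>0$ it satisfies an area law up to one logarithm. Across a cut in the bulk, it is extensive if and only if $gN^2$ stays bounded, although the noise-averaged transport does not depend on $g$. The logarithmic bound also holds throughout the chaotic phase of the random circuit of Gullans and Huse.**

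**Contents.** 1 Introduction · 2 Results on entanglement in the interacting QSSEP · 3 Mathematical method · 4 Proof of the upper bound · 5 Conclusion · A Dissipation and the cost of a domain wall · B Bound on the two-replica density · C Volume law in the mesoscopic regime · D Application to random circuits

## 1 Introduction

The mutual information $I(A:B)=S(\rho_A)+S(\rho_B)-S(\rho_{AB})$ counts all correlations, classical and quantum, between two parts of a system. For any state $\sigma$ which is a product over sites,
$$I(A:B)\le D(\rho\|\sigma):=\mathrm{Tr}\,\rho(\log\rho-\log\sigma).\tag{1}$$
A large mutual information therefore keeps a system far from every product state, and in particular from local equilibrium.

In a Gibbs state with local interactions, the mutual information obeys an area law [1]. The entropy of the driven classical symmetric simple exclusion process (SSEP) also stays within a subextensive distance of its local equilibrium value [2]. Coherent diffusive conductors behave differently. Gullans and Huse [3] found a volume law for driven free fermions. Bernard and Hruza [4] computed its coefficient exactly in the open QSSEP [5], and observed that it depends only on data of the classical SSEP. A similar relation has since been derived for the growth of entanglement [6].

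Two questions close Ref. [4]. Which noisy driven systems have a volume law? And does transport determine entanglement beyond free fermions?

Both questions concern interactions. Gullans and Huse argued, for small bias, that interactions restore local equilibrium and an area law without changing the averaged state [3]. Bernard, Hübner and Scopa [7] deformed the hopping amplitudes of QSSEP. Under a factorization assumption, they found that fluctuations of coherences survive when a short-range deformation has amplitude of order $1/N$. Weakly interacting noisy chains have also been described by a continuum theory [8]. We know of no earlier proof that interactions make the mutual information of such a steady state even $o(N)$.

We answer both questions for QSSEP with a noisy density interaction, at any two distinct reservoir densities in $(0,1)$. The mean mutual information is at most the coherence length, up to a logarithm. It is extensive exactly when that length is comparable to $N$. Since the interaction leaves the averaged transport unchanged, transport does not determine the mutual information. At fixed interaction we obtain $O(\log N)$, one logarithm short of the area law predicted in [3].

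The proof follows the physical picture of [3]. The drive creates correlations at a rate $1/N$, and interactions carry them to the reservoirs much faster than diffusion does. We express this through domain walls between two pairings of replicas [9], in the six-state description used for charge-conserving circuits [10]. Two obstacles must be overcome. Rare empty or full regions make domain walls cheap, as is known from the growth of Rényi entropies [11]. Moreover, the stationary law is not known, so the diffusive modes have to be controlled without an explicit reference measure.

## 2 Results on entanglement in the interacting QSSEP

Consider spinless fermions on $N$ sites, and write $\hat n_j=c_j^\dagger c_j$, $\ell_j=c_{j+1}^\dagger c_j$ and $z_j=\hat n_j\hat n_{j+1}$. The state evolves by
$$\rho_{t+dt}=e^{-idH_t}\rho_te^{idH_t}+\mathcal L_{\rm bdry}(\rho_t)\,dt,\qquad dH_t=\sum_{j=1}^{N-1}\Big(\ell_j\,dW^j_t+\ell_j^\dagger\,d\overline W^j_t+\sqrt g\,z_j\,d\widetilde W^j_t\Big).\tag{2}$$
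The $W^j$ are complex Brownian motions with $dW^jd\overline W^j=dt$, the $\widetilde W^j$ are standard real ones, and all are independent. For $g=0$ this is QSSEP. With $\mathcal D[L]X=LXL^\dagger-\frac12\{L^\dagger L,X\}$, the reservoirs act by
$$\mathcal L_{\rm bdry}=\sum_{j\in\{1,N\}}\big(\alpha_j\mathcal D[c_j^\dagger]+\beta_j\mathcal D[c_j]\big).$$
The four rates are positive and independent of $N$. Put $\gamma_a=\alpha_1+\beta_1$, $\gamma_b=\alpha_N+\beta_N$, $n_a=\alpha_1/\gamma_a$ and $n_b=\alpha_N/\gamma_b$. **We assume $n_a\ne n_b$ throughout.** Unless stated otherwise, constants $c,C>0$ depend only on these rates.

States commute with the fermion parity. By the Jordan–Wigner transformation we may then regard the chain as $N$ qubits, with spin raising and lowering operators at the two ends. A *steady state* is a random $\rho$ whose law is stationary for (2). One exists by compactness, and our results hold for each one.

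The diagonal of $\mathbb E\rho_t$ in the occupation basis solves the SSEP master equation for every $g$, also when a counting field is attached to the reservoirs. Hence the noise-averaged statistics of densities and currents do not depend on $g$. The steady profile is
$$n_j=n_a+\epsilon\,(j-1+\gamma_a^{-1}),\qquad \epsilon=\frac{n_b-n_a}{N-1+\gamma_a^{-1}+\gamma_b^{-1}}.$$
It defines the local equilibrium state $\sigma=\bigotimes_j\mathrm{diag}(1-n_j,n_j)$.

The interaction dephases a particle in a time $1/g$. We therefore define the coherence length as
$$\xi=\min\{N,\max(1,g^{-1/2})\}.$$

**Theorem 1.** *For all $N\ge2$, all $g\ge0$ and every steady state,*
$$S(\sigma)-\mathbb E\,S(\rho)=\mathbb E\,D(\rho\|\sigma)\le C\,\xi\log\frac{eN}{\xi}.\tag{3}$$
*The same bound holds for $\mathbb E\,I(A:B)$, for any disjoint sets of sites $A$ and $B$.*

The equality holds because $\log\sigma$ is affine in the $\hat n_j$, and the last statement follows from (1). The average is taken *after* computing the entropy, so (3) concerns single realizations of the noise.

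**Theorem 2.** *Fix $\kappa\in(0,1)$ and $\Gamma<\infty$. Let $A=\{1,\dots,\lfloor\kappa N\rfloor\}$ and let $B$ be its complement. There is $c_{\kappa,\Gamma}>0$ such that, for large $N$ and all $g\le\Gamma/N^2$, every steady state satisfies $\mathbb E\,I(A:B)\ge c_{\kappa,\Gamma}N$.*

For this cut and any sequence $g=g_N$, the two theorems give
$$\liminf_{N\to\infty}\frac{\mathbb E\,I(A:B)}N>0\quad\Longleftrightarrow\quad\sup_N g_NN^2<\infty.\tag{4}$$
In this family, being mesoscopic is thus necessary and sufficient for a volume law.

The upper bound does not rely on the noise being Brownian. Consider the following circuit on $N$ qubits. At each step, one of the bonds $(j,j+1)$, $0\le j\le N$, is chosen uniformly and receives an independent random number-conserving gate. Sites $0$ and $N+1$ are fresh qubits in diagonal states of densities $n_a$ and $n_b$, discarded after each use. Define $\sigma$ as above with $\gamma_a=\gamma_b=1$, and regard gates modulo a global phase.

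**Theorem 3.** *Let $n_a\ne n_b$ lie in $(0,1)$. Suppose that the law of the gates is invariant under left and right multiplication by one-site phase rotations, and that its support generates a dense subgroup of the number-conserving two-qubit gates. Then every steady state satisfies*
$$\mathbb E\,I(A:B)\le\mathbb E\,D(\rho\|\sigma)\le C\log N,$$
*with $C$ depending on $n_a$, $n_b$ and the gate law. The same holds throughout the chaotic phase $p_1,p_2>0$ of the circuit of Ref. [3].*

Haar-distributed number-conserving gates are a special case.

## 3 Mathematical method

**Scales.** With a large constant $C_0$, put
$$\Lambda=\xi\log(eN/\xi),\qquad k=\lceil\xi\rceil,\qquad m=k+\lceil C_0\log N\rceil .$$
Then $\log N\le\Lambda\le N$, and both $m$ and $k\log(eN/k)$ are $O(\Lambda)$. Every state satisfies $D(\rho\|\sigma)\le CN$. In proving Theorem 1 we may therefore assume that $N$ is large and that $m\le c_0N$, with $c_0$ a small constant. In particular $g\ge\xi^{-2}$.

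Conjugation by $e^{i\sum_j\theta_j\hat n_j}$ preserves the entropies and the law of the dynamics. After averaging over the $\theta_j$, we may assume that the law of $\rho$ is invariant under these rotations.

**Voids.** Divide the chain into consecutive *blocks* with lengths between $m$ and $2m$. Let $n_*=\min(n_a,n_b,1-n_a,1-n_b)$. A block $J$ is a *void* of a configuration $\eta\in\{0,1\}^N$ if it contains fewer than $n_*|J|/2$ particles or fewer than $n_*|J|/2$ holes. Let $V(\eta)$ count the voids. Functions of $\eta$ are identified with diagonal operators.

Start $\rho_t$ in the steady state. Let $\tilde\rho_t\ge0$ solve (2) with the same noise and initial condition, but with the additional drift $-\{V,\tilde\rho_t\}dt$.

**Two replicas.** Write $O^{(2)}=O\otimes1+1\otimes O$. By Itô's formula, $\Phi_t=\mathbb E[\tilde\rho_t\otimes\tilde\rho_t]$ solves
$$\partial_t\Phi=\mathcal L\Phi-\{V^{(2)},\Phi\},\qquad\mathcal L=\sum_L\mathcal D[L].\tag{5}$$
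The bulk jump operators $L$ are $\ell_j^{(2)}$, $(\ell_j^\dagger)^{(2)}$ and $\sqrt g\,z_j^{(2)}$. The others are the reservoir jumps of each replica separately, with the square roots of their rates included.

Call an operator *neutral* if it commutes with every $\hat n_j^{(2)}$. Phase invariance makes $\Phi_t$ neutral. Neutral operators form an algebra, and $\Sigma=\sigma\otimes\sigma$ lies in its centre. Thus $\langle X\rangle=\mathrm{Tr}(\Sigma X)$ is a trace on this algebra, with norms $\|X\|_p=\langle|X|^p\rangle^{1/p}$. We also write $\|X\|_2^2=\langle X^\dagger X\rangle$ when $X$ is not neutral.

A doubled site is empty, occupied in the first replica only, occupied in the second only, or occupied in both. Denote these states by $|0\rangle,|{\uparrow}\rangle,|{\downarrow}\rangle,|2\rangle$. The neutral operators on one site have a basis of six *letters*: the four projectors $0,\uparrow,\downarrow,2$, and
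$$+=|{\uparrow}\rangle\langle{\downarrow}|,\qquad -=|{\downarrow}\rangle\langle{\uparrow}| .$$
We call $\uparrow,\downarrow$ *direct* and $+,-$ *crossed*. The identity contains no crossed letter, and the exchange $\mathbb S$ of the two replicas contains no direct letter.

A word $\zeta$ is a tensor product of $N$ letters. Let $b(\zeta)$ count its crossed letters, and let $(\eta^1,\eta^2)$ be the pair of configurations in its ket. Words are orthogonal, with $\|\zeta\|_2^2=w(\zeta):=\sigma(\eta^1)\sigma(\eta^2)$. A neutral operator $a=\sum_\zeta a(\zeta)\zeta$ with $\|a\|_2=1$ therefore defines a probability measure
$$\mu(\zeta)=w(\zeta)|a(\zeta)|^2.$$
We attach three numbers to it:
$$\mathcal E=\sum_L\|[L,a]\|_2^2,\qquad v=\mu[V(\eta^1)+V(\eta^2)],\qquad\chi=\mu[\min(1,b/k)].$$

**The drive.** Set $\omega_x=(\eta_x-n_x)/(n_x(1-n_x))$ for $1\le x\le N$, and $\omega_x=0$ for other $x\in\mathbb Z$. For $x<y$ define
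$$u_{xy}=\omega_x-\omega_y-\epsilon(y-x)\,\omega_x\omega_y.\tag{6}$$
When $1\le x<y\le N$, expanding the right side of the following identity shows that
$$u_{xy}=\frac{\eta_x(1-\eta_y)}{n_x(1-n_y)}-\frac{(1-\eta_x)\eta_y}{(1-n_x)n_y}.\tag{7}$$

Define $\lambda_j$ by $\sigma\ell_j\sigma^{-1}=e^{\lambda_j}\ell_j$. Then $\lambda_j=O(N^{-1})$ and $\lambda_{j+1}-\lambda_j=O(N^{-2})$. Commuting $\Sigma^s$ through the jump operators gives
$$\Sigma^{-s}\mathcal L_{\rm bulk}(\Sigma^s)=\sum_j\Big(P_j(s\lambda_j)^{(2)}+2(\cosh s\lambda_j-1)\,T_j\Big),\tag{8}$$
where
$$P_j(\lambda)=(e^\lambda-1)\eta_j(1-\eta_{j+1})+(e^{-\lambda}-1)(1-\eta_j)\eta_{j+1},\qquad T_j=\ell_j\otimes\ell_j^\dagger+\ell_j^\dagger\otimes\ell_j.$$
By (7), $P_j(\lambda_j)=\epsilon u_{j,j+1}$. Also $\sigma^{-1}\mathcal L_{\rm bdry}(\sigma)=\epsilon(\omega_N-\omega_1)$. The terms linear in $\omega$ cancel, leaving
$$\mathcal U:=\Sigma^{-1}\mathcal L(\Sigma)=-\epsilon^2Q^{(2)}+2\sum_j(\cosh\lambda_j-1)T_j,\qquad Q=\sum_x\omega_x\omega_{x+1}.\tag{9}$$
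In particular $\|\mathcal U\|_{\rm op}\le C/N$.

**Three estimates.** The proof rests on the following statements.

**Lemma 4 (dissipation).** *Let $\Sigma h_t\ne0$ be a neutral solution of (5). Assume either $h_t\ge0$ and $p\ge2$, or $h_t$ Hermitian and $p=2$. With $a=h_t^{p/2}/\|h_t^{p/2}\|_2$ and $1/p+1/q=1$,*
$$\partial_t\log\|h_t\|_p\le\frac1q\langle a\,\mathcal U a\rangle-\frac1p\mathcal E-2v.\tag{10}$$

**Proposition 5 (cost of a domain wall).** *Every neutral $a$ with $\|a\|_2=1$ satisfies*
$$\chi\le Cm(\mathcal E+v)+N^{-2}.\tag{11}$$

**Proposition 6 (two-replica density).** *There is $c_1>0$ such that, for $p_*=c_1N/m$ and $t\ge CN^3$,*
$$\log\|\Sigma^{-1}\Phi_t\|_{p_*}\le C\Lambda .$$

Lemma 4 and Proposition 5 are proved in Appendix A, and Proposition 6 in Appendix B. The interaction enters only through Proposition 5.

## 4 Proof of the upper bound

For a Hermitian operator $X$ on one copy of the chain, put $\|X\|_\sigma=\|\sigma^{-1/4}X\sigma^{-1/4}\|_{\rm HS}$. Let $\mathcal C$ be the cone of operators $\Phi=\mathbb E[X\otimes X]$ with $X$ random, Hermitian and phase-invariant in law. On this cone,
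$$Z(\Phi):=\mathrm{Tr}(\mathbb S\,\Sigma^{-1/2}\Phi)=\mathbb E\|X\|_\sigma^2 .$$
The triangle inequality and the Cauchy–Schwarz inequality, with $\|\mathbb S\|_{\rm HS}=2^N$, give
$$\|\Sigma^{-1}\Phi\|_2\le Z(\Phi)\le2^N\|\Sigma^{-1}\Phi\|_2.\tag{12}$$
We shall prove that $Z(\Phi_{t_*})\le e^{C\Lambda}$ at time $t_*=N^4$.

**Step 1: matrix elements near the diagonal.** Let $\pi$ keep the matrix elements of $X$ between configurations which differ at fewer than $k$ sites. On neutral operators, both $\pi\otimes1$ and $1\otimes\pi$ act as the orthogonal projection $\Pi$ onto words with $b<k$. Hence $\Pi=\pi\otimes\pi$ preserves $\mathcal C$.

Let $\Theta$ be the projector onto doubled configurations with fewer than $k$ singly occupied sites. Only words without direct letters contribute to $Z$, so with $h_t=\Sigma^{-1}\Phi_t$ we have $Z(\Pi\Phi_t)=\langle\mathbb S\,\Theta\,\Sigma^{-1/2}h_t\rangle$. Moreover,
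$$\|\Theta\Sigma^{-1/2}\|_1=\sum_{\mathrm{dist}(\eta,\eta')<k}\sqrt{\sigma(\eta)\sigma(\eta')}\le\Big(\frac{CN}k\Big)^k,\qquad\|\Sigma^{-1/2}\|_{\rm op}\le e^{CN}.$$
Hölder's inequality with exponent $p_*$ and Proposition 6 yield
$$Z(\Pi\Phi_t)\le\|h_t\|_{p_*}\Big(\frac{CN}k\Big)^ke^{CN/p_*}\le e^{C\Lambda}\qquad(t\ge t_*/2).\tag{13}$$

**Step 2: excursions away from the diagonal.** Let $\mathcal K_t$ be the semigroup obtained by adding $-2\Pi\Phi$ to (5). It preserves $\mathcal C$, since it corresponds to a further drift $-\pi X\,dt$ on one copy. We claim that, for $\Phi\in\mathcal C$,
$$Z(\mathcal K_t\Phi)\le\min\big(e^{Ct/N},\,2^Ne^{-ct/m}\big)\,Z(\Phi).\tag{14}$$

For the first bound, put $Y=\sigma^{-1/4}X\sigma^{-1/4}$ and consider each part of the generator.

- The drifts $-\{V,X\}$ and $-\pi X$ damp each matrix element, so they decrease $Z$.
- The reservoirs change $\|Y\|_{\rm HS}^2$ at a rate at most $\mathrm{Tr}(Y^2\sigma^{-1}\mathcal L_{\rm bdry}(\sigma))\le(C/N)\|Y\|_{\rm HS}^2$. This is (A.1) below, for one copy and $p=2$.
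- The bulk generator is self-adjoint for the ordinary trace, and its jump operators commute with $\mathbb S$. It therefore contributes $\mathbb E\,\mathrm{Tr}(\mathbb S\,\mathcal U'\,Y\otimes Y)$, where $\mathcal U'$ is (8) at $s=-\frac12$.

To bound the last term, summation by parts gives, uniformly in $\eta$,
$$\sum_jP_j(-\lambda_j/2)=\frac12\sum_j\lambda_j(\eta_{j+1}-\eta_j)+O(N^{-1})=O(N^{-1}).$$
The coefficients of the $T_j$ are $O(N^{-2})$. Finally,
$$|\mathrm{Tr}(\mathbb S\,(O\otimes O')(Y\otimes Y))|=|\mathrm{Tr}(OYO'Y)|\le\|O\|_{\rm op}\|O'\|_{\rm op}\|Y\|_{\rm HS}^2.$$
Altogether $\partial_tZ\le(C/N)Z$.

For the second bound, apply Lemma 4 with $p=2$ to $h=\Sigma^{-1}\mathcal K_t\Phi$, including the new term:
$$\partial_t\log\|h\|_2\le\frac CN-\frac12\mathcal E-2v-2\mu(b<k).$$
Since $\chi+\mu(b<k)\ge1$, Proposition 5 bounds the right side by $C/N-c/m$. This is at most $-c/(2m)$ when $c_0$ is small. Now (12) completes the proof of (14).

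The integral over $t\ge0$ of the minimum in (14) is at most $Ne^{Cm}$. Duhamel's formula reads
$$\Phi_{t_*}=\mathcal K_{t_*/2}\Phi_{t_*/2}+2\int_0^{t_*/2}\mathcal K_s\,\Pi\Phi_{t_*-s}\,ds .$$
We always have $Z(\Phi_t)\le e^{CN}$, so the first term contributes at most $1$ to $Z$. Using (13) in the second gives
$$\mathbb E\|\tilde\rho_{t_*}\|_\sigma^2\le e^{C\Lambda}.\tag{15}$$

**Step 3: voids are negligible.** The diagonal of $\mathbb E\tilde\rho_t$ solves the SSEP master equation with killing at rate $2V$. It is therefore bounded by the stationary SSEP measure.

Realize the SSEP by exchanges on the bonds and resampling at the ends, and follow each site backwards to its last resampling. Given these paths, the occupations are independent, with means $n_a$ or $n_b$. By Hoeffding's inequality, a block is a void with probability at most $2e^{-n_*^2m/2}$.

The flow (2) contracts the trace norm. Duhamel's formula and the Cauchy–Schwarz inequality thus give, for $C_0$ large,
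$$\mathbb E\|\rho_{t_*}-\tilde\rho_{t_*}\|_{\rm tr}\le2\int_0^{t_*}\big(\mathbb E\,\mathrm{Tr}\,V^2\tilde\rho_s\big)^{1/2}ds\le N^{-4}.\tag{16}$$

**Step 4: relative entropy.** With probability at least $1-N^{-2}$, the trace distance in (16) is at most $N^{-2}$. On this event let $\hat\rho=\tilde\rho_{t_*}/\mathrm{Tr}\,\tilde\rho_{t_*}$. Fannes' inequality and $\|\log\sigma\|_{\rm op}\le CN$ give $D(\rho_{t_*}\|\sigma)\le D(\hat\rho\|\sigma)+1$.

The relative entropy is at most the sandwiched Rényi divergence of order two [15], that is, $D(\hat\rho\|\sigma)\le\log\|\hat\rho\|_\sigma^2$. Outside the event we use $D\le CN$. Jensen's inequality and (15) give
$$\mathbb E\,D(\rho_{t_*}\|\sigma)\le C+\log\big(1+\mathbb E\|\tilde\rho_{t_*}\|_\sigma^2\big)\le C\Lambda .$$
Since $\rho_{t_*}$ has the stationary law, Theorem 1 follows. ∎

## 5 Conclusion

The chains (2) share the averaged transport of the SSEP, yet their mutual information is of order $N$ when $g=O(N^{-2})$ and at most of order $\log N$ at fixed $g>0$. The two notions of universality proposed in [4], one for transport and one for entanglement, are therefore distinct. Within this family, the volume law holds exactly in the mesoscopic regime.

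The picture of [3] suggests that the true order of the mutual information is $\xi$. We have not removed the logarithm in (3), and we have no matching lower bound when $\xi\ll N$. At fixed $g$ the main obstruction is that a typical configuration contains voids of length of order $\log N$. A strict area law seems to require showing that a domain wall cannot stay in such voids for long.

It would also be interesting to treat time-independent interactions, higher dimensions, and models such as [7] in which the interaction changes the diffusion constant.

## A Dissipation and the cost of a domain wall

**Proof of Lemma 4.** Put $F=\Sigma^{1/p}h$, so that $\|h\|_p^p=\mathrm{Tr}F^p$. Each jump operator satisfies $\Sigma L\Sigma^{-1}=e^\lambda L$ for some $\lambda$. Its contribution to $\partial_tF$ is
$$\dot F=e^{-\lambda/q}LFL^\dagger-\tfrac12\{L^\dagger L,F\}.$$
For $x,y\ge0$ and $p\ge2$ we have the refined Young inequality [16]
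$$x^{1/q}y^{1/p}\le(1-\tfrac2p)x+\tfrac2p\sqrt{xy}=\tfrac xq+\tfrac yp-\tfrac1p(\sqrt x-\sqrt y)^2 .$$
Work in an eigenbasis of $F$, take $x=e^{-\lambda}F_i^p$ and $y=F_{i'}^p$, and sum with weights $|L_{ii'}|^2$. This gives
$$\mathrm{Tr}(F^{p-1}\dot F)\le\frac1q\mathrm{Tr}\,F^p(e^{-\lambda}LL^\dagger-L^\dagger L)-\frac1p\big\|e^{-\lambda/2}F^{p/2}L-LF^{p/2}\big\|_{\rm HS}^2.\tag{A.1}$$
For $p=2$ this is an identity, valid for any Hermitian $F$.

The first bracket equals $\Sigma^{-1}\mathcal D[L]\Sigma$, and the last norm equals $\|[L,h^{p/2}]\|_2$. Sum over $L$ and divide by $\mathrm{Tr}F^p$. The void term contributes $-2v$. ∎

**Local moves.** Write $f=|a|$ for the modulus of the coefficients, and $\chi_x=\mu(\zeta_x\text{ is crossed})$. For $1\le j<N$ put $e_j=\|[\ell_j^{(2)},a]\|_2^2$ and $i_j=\|[z_j^{(2)},a]\|_2^2$. Let $e_0$ and $e_N$ be the contributions of the two reservoirs to $\mathcal E$. Then
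$$\mathcal E\ge\sum_{j=0}^Ne_j+g\sum_ji_j.$$
Comparing the values of $z_j^{(2)}$ in the ket and in the bra of a word shows that
$$i_j=\mu(\text{one of }\zeta_j,\zeta_{j+1}\text{ is direct and the other is crossed}).$$

Fix the letters outside $\{j,j+1\}$. Up to sign, the matrix elements of $[\ell_j^{(2)},a]$ include
$$\begin{gathered}a(X0)-a(0X),\quad a(X2)-a(2X)\qquad(X\text{ direct or crossed}),\\ a(XY)+a(YX)\qquad(X\text{ direct},\ Y\text{ crossed}),\\ a(20)-a(\uparrow\downarrow)-a(+-),\qquad a(20)-a(\downarrow\uparrow)-a(-+),\\ a(02)-a(\uparrow\downarrow)-a(-+),\qquad a(02)-a(\downarrow\uparrow)-a(+-).\end{gathered}\tag{A.2}$$
The last four expressions span a space containing $a(20)-a(02)$, $a(\uparrow\downarrow)-a(\downarrow\uparrow)$ and $a(+-)-a(-+)$.

For $x<y$, let $\zeta^{xy}$ be $\zeta$ with the letters at $x$ and $y$ exchanged. If $\{\zeta_x,\zeta_y\}=\{0,2\}$, let $\zeta'$ be obtained by replacing this $0$ by $\uparrow$ and this $2$ by $\downarrow$. Let $\zeta''$ be obtained by replacing them by $+$ and $-$. Define
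$$\mathcal E_{xy}=\sum_\zeta w(\zeta)\big(f(\zeta)-f(\zeta^{xy})\big)^2+\sum_{\{\zeta_x,\zeta_y\}=\{0,2\}}w(\zeta)\big(|f(\zeta)-f(\zeta')|-f(\zeta'')\big)_+^2 .$$
By (A.2), $\mathcal E_{j,j+1}\le Ce_j$. The usual path comparison [12] extends this to
$$\mathcal E_{xy}\le C(y-x)\sum_{j=x}^{y-1}e_j.\tag{A.3}$$
Indeed, carry the letter at $y$ to $x+1$ by neighbouring exchanges, make the move there, and carry it back. Then telescope and apply the Cauchy–Schwarz inequality. Each intermediate word determines $\zeta$. Its weight is within a constant factor of $w(\zeta)$, because all letters but two move by at most one site, at a cost $1+O(1/N)$ each.

On an end site, only multiples of the identity commute with all reservoir jumps. Hence $e_0$ and $e_N$ control the coefficients of the crossed letters there, and the differences between the other four. Carrying a letter to an end of the chain gives
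$$\chi_x\le Cx\sum_{j=0}^{x-1}e_j,\qquad \chi_x+\sum_{\zeta_x\text{ not crossed}}w(\zeta)\big(f(\zeta)-f(\zeta^x)\big)^2\le C(N+1-x)\sum_{j=x}^Ne_j.\tag{A.4}$$
Here $\zeta^x$ has the occupation of $x$ flipped in one chosen replica.

**Proof of Proposition 5.** For an interval $J$, let $e(J)$ and $i(J)$ be the sums over its internal bonds. We bound three kinds of local events.

*(i) A block with few direct or crossed letters.* Let $s$ count these letters in a block $J$, and let $v_J$ be the probability that $J$ is a void of $\eta^1$. For a small $\delta\le n_*/16$, put $\mu_l=\mu(s\le2\delta|J|+2l)$.

Suppose $l+1\le\delta|J|$. A word counted by $\mu_l$ for which $J$ is not a void has at least $n_*|J|/4$ letters $0$ in $J$, and at least as many letters $2$. For each such pair of positions,
$$f(\zeta)\le\big(|f(\zeta)-f(\zeta')|-f(\zeta'')\big)_++f(\zeta')+f(\zeta'').$$
Square this, and sum over words and pairs with weight $w$. The words $\zeta'$ and $\zeta''$ are counted by $\mu_{l+1}$, and each arises from at most $(4\delta|J|)^2$ pairs. With (A.3) we obtain
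$$\mu_l\le v_J+Cm\,e(J)+C\delta^2\mu_{l+1},$$
where $C$ does not depend on $\delta$. Fix $\delta$ so that $C\delta^2\le\frac12$. Iteration gives
$$\mu(s\le2\delta|J|)\le2v_J+Cm\,e(J)+2^{1-\delta m}.\tag{A.5}$$

*(ii) Crossed letters near the reservoir.* For the first block $J_1$, Markov's inequality and (A.4) give
$$\mu(J_1\text{ has at least }\delta|J_1|\text{ crossed letters})\le Cm\big(e_0+e(J_1)\big).\tag{A.6}$$

*(iii) Crossed letters among direct ones.* Let $J'$ be a union of two adjacent blocks. Let $E_n$ be the event that $J'$ contains at least $\delta m$ direct letters and exactly $n\ge1$ crossed letters. It is invariant under exchanges within $J'$.

Given $\zeta\in E_n$, a crossed letter at $x\in J'$ and a direct letter at $y\in J'$, carry the latter until it is next to $x$. The letter at $x$ does not move. Apply the path comparison, and sum over $\zeta$, $x$ and $y$:
$$\delta m\,n\,\mu(E_n)\le Cm\,i(J';E_n)+Cm^2n\sum_{j,j+1\in J'}\ \sum_{\zeta\in E_n}w(\zeta)\big(f(\zeta)-f(\zeta^{j,j+1})\big)^2 .$$
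Here $i(J';E_n)$ is the part of $i(J')$ coming from $E_n$. In the last term, the factors $m$, $m$ and $n$ account for the length of the path, the choice of $y$ and the choice of $x$. Multiplying by $\min(1,gmn)/(mn)$ and summing over $n$ gives
$$\sum_{n\ge1}\min(1,gmn)\,\mu(E_n)\le Cm\big(e(J')+g\,i(J')\big).\tag{A.7}$$

Now take a word for which neither the event in (A.6) nor any of the events in (A.5) occurs. Every block $J$ then has at least $\delta|J|$ direct letters or at least $\delta|J|$ crossed letters. There are two cases.

- Some block has at least $\delta|J|$ crossed letters. The first such block is not $J_1$. Together with its predecessor, it realizes $E_n$ for some $n\ge\delta m$. Since $gm^2\ge1$, we have $\min(1,gmn)\ge\delta$.
- No block does. Then every $J'$ has at least $\delta m$ direct letters. The terms $\min(1,gmn)$ of all the $J'$ add up to at least $\min(1,gmb)$, which is at least $\min(1,b/k)$.

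Thus $\chi$ is at most $\delta^{-1}$ times the sum of the left sides of (A.5)–(A.7) over all $J$ and $J'$. Each bond is used a bounded number of times. For $C_0$ large, the errors $2^{1-\delta m}$ contribute at most $N^{-2}$. This proves (11). ∎

## B Bound on the two-replica density

Let $h_t=\Sigma^{-1}\Phi_t$, let $a$ be as in Lemma 4, and put $\mathrm{Ent}=\langle a^2\log a^2\rangle$. We shall show that
$$\partial_t\log\|h_t\|_p\le N^{-2}\big(-c\,\mathrm{Ent}+C\Lambda\sqrt p\big),\qquad2\le p\le p_*.\tag{B.1}$$
The point is that the coefficient of $\mathrm{Ent}$ does not decay with $p$. It comes from the negative sign of $Q$ in (9). We use repeatedly that $\sum_x\chi_x=\mu[b]\le N\chi$ and $\mu(b\ge k)\le\chi$.

**The off-diagonal part of the drive.** Let $\zeta\mapsto\zeta^{[j]}$ be injective maps which change only the letters at $j$ and $j+1$, defined on some words with $\zeta_j$ crossed. Then
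$$\sum_j\sum_\zeta\sqrt{\mu(\zeta)\mu(\zeta^{[j]})}\le C(k+N\chi).\tag{B.2}$$
Indeed, if $b(\zeta)>k+2$ then both words have $b\ge k$, and these terms contribute at most $N\chi$. By Cauchy–Schwarz, the others contribute at most
$$\sum_j\mu(\zeta_j\text{ crossed},\,b\le k+2)^{1/2}\le(3Nk\chi)^{1/2}.$$

Left multiplication by $T_j$ either kills a word or switches both $\zeta_j$ and $\zeta_{j+1}$ between direct and crossed, preserving $w$. Hence (9) and (B.2) give
$$\langle a\,\mathcal Ua\rangle\le\epsilon^2\Big(-\mu[Q(\eta^1)+Q(\eta^2)]+C(k+N\chi)\Big).\tag{B.3}$$

**Reduction to a classical entropy.** For replica $i\in\{1,2\}$, let $\bar\omega_x$ be the conditional expectation under $\mu$ of $\omega_x(\eta^i)$, given $\eta^i_1,\dots,\eta^i_{x-1}$ and the whole configuration of the other replica. Put $\Omega_i=\sum_x\mu[\bar\omega_x^2]$. We claim that
$$\mathrm{Ent}\le\Omega_1+\Omega_2+C(\Lambda+N\chi).\tag{B.4}$$

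The operator $\psi=\Sigma^{1/2}a$ has unit Hilbert–Schmidt norm, and purifies the state $\psi^2$. The diagonal part $\psi^2_{\rm d}$ of that state is the law of $(\eta^1,\eta^2)$ under $\mu$, and
$$\mathrm{Ent}=D(\psi^2\|\Sigma)=D(\psi_{\rm d}^2\|\Sigma)+S(\psi^2_{\rm d})-S(\psi^2).$$
The relative entropy of Bernoulli laws with means $n'$ and $n$ is at most $(n'-n)^2/(n(1-n))$. By the chain rule and Jensen's inequality, $D(\psi_{\rm d}^2\|\Sigma)\le\Omega_1+\Omega_2$.

The difference $S(\psi^2_{\rm d})-S(\psi^2)$ is the Holevo quantity of the ensemble obtained by conjugating $\psi^2$ with uniform phases in the first replica. Partial traces cannot increase this quantity, so it is at most that of the purifications. The latter is the Shannon entropy under $\mu$ of the positions and signs of the crossed letters. Distinguishing $b<k$ from $b\ge k$ bounds this entropy by
$$\log2+k\log(2eN/k)+\chi N\log3.$$
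This proves (B.4).

**The diagonal part of the drive.** There is $c_2>0$ such that, for $2\le r\le c_2N$,
$$\mu[Q(\eta^i)]\ge c\,\Omega_i-C\big(r^2\mathcal E+N\chi+N/r\big).\tag{B.5}$$
The proof replaces occupations by local averages, as in the entropy estimates of Jara and Menezes [14]. Take $i=1$. With $e_j=\chi_j=0$ for $j>N$, put
$$\Delta_{xy}=(y-x)\sum_{j=x}^{y-1}e_j+\chi_x+\chi_y\qquad(1\le x\le N,\ y>x).$$

If $\varphi$ depends only on $\eta^2$ and on $\eta^1_1,\dots,\eta^1_{x-1}$, then
$$\mu[\varphi\,u_{xy}]^2\le C\mu[\varphi^2]\,\Delta_{xy}.\tag{B.6}$$
Words with a crossed letter at $x$ or $y$ are handled by Cauchy–Schwarz. On the other words, let $\zeta^*$ be obtained by exchanging $\eta^1_x$ and $\eta^1_y$, or by flipping $\eta^1_x$ if $y>N$. This involution preserves $\varphi$, and it reverses the sign of $wu_{xy}$ by (6) and (7). These words thus contribute
$$\tfrac12\sum_\zeta\varphi\,w\,u_{xy}\big(f(\zeta)^2-f(\zeta^*)^2\big).$$
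For $y\le N$, the involution is an exchange of letters or a move $\zeta\leftrightarrow\zeta'$. So (B.6) follows from Cauchy–Schwarz and (A.3), or from (A.4) when $y>N$.

If $\varphi$ does not depend on $\eta^2$, there is a better bound for neighbours:
$$\mu[\varphi\,u_{x,x+1}]^2\le C\mu[\varphi^2]\,(e_x+\epsilon^2\Delta_{x,x+1}).\tag{B.7}$$
For $x=N$ this follows from (B.6) and $\chi_N\le Ce_N$. For $x<N$, write $u=u_{x,x+1}(\eta^1)$ and $\tilde u=u_{x,x+1}(\eta^2)$. Exchanging sites $x$ and $x+1$ multiplies $\sigma(\eta^2)$ by $1+\epsilon\tilde u$. Therefore $wu(1+\epsilon\tilde u/2)$ is odd under $\zeta\mapsto\zeta^{x,x+1}$. As above, this gives
$$\mu[\varphi\,u(1+\epsilon\tilde u/2)]^2\le C\mu[\varphi^2]\,e_x.$$
Applying (B.6) to $\varphi\tilde u$ removes the correction and proves (B.7).

Now let $\theta=1-1/r$ and $\nu_s=\theta^{s-1}/r$ for $s\ge1$. Define
$$\omega_x^\pm=\sum_{s\ge1}\nu_s\,\omega_{x\pm s},\qquad M=\sum_{x\in\mathbb Z}\mu[(\omega_x^+)^2]=\sum_{x\in\mathbb Z}\mu[(\omega_x^-)^2].$$
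The two sums agree by Plancherel's identity. Averaging (6) gives
$$\omega_x=\sum_s\nu_su_{x,x+s}+\omega_x^++\epsilon\,\omega_x\sum_ss\nu_s\,\omega_{x+s}.$$
Since $s\nu_s=r(\nu*\nu)_{s+1}$, the last sum has $\ell^2$ norm at most $r\|\omega^+\|_{\ell^2}$. Insert the identity into $\mu[\bar\omega_x^2]=\mu[\bar\omega_x\omega_x]$, and use (B.6) and $\sum_s s^2\nu_s\le2r^2$. The result is
$$\Omega_1\le C\big(r^2\mathcal E+N\chi+M\big).\tag{B.8}$$

The recursion $\omega^-_{x+1}=\theta\omega^-_x+\omega_x/r$ and its square give
$$Q=\sum_x\omega_x^-\omega_x+r\theta\sum_x\omega_x^-(\omega_x-\omega_{x+1}),\qquad\sum_x\omega_x^-\omega_x=\frac{1+\theta}{2\theta}\sum_x(\omega_x^-)^2-\frac1{2\theta r}\sum_x\omega_x^2 .$$
Write $\omega_x-\omega_{x+1}=u_{x,x+1}+\epsilon\omega_x\omega_{x+1}$. Apply (B.7) to the first part. In the second, $\omega_{x+1}$ can be replaced by $\bar\omega_{x+1}$ under the expectation. We find
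$$\mu[Q(\eta^1)]\ge M-\frac{CN}r-C\sqrt M\,\Big(r^2\mathcal E+(\epsilon r)^2(N\chi+\Omega_1)\Big)^{1/2}.$$
For $c_2$ small, this and (B.8) imply (B.5).

**Proof of (B.1).** Combining (10) with (B.3)–(B.5) yields
$$\partial_t\log\|h_t\|_p\le\frac{\epsilon^2}q\Big(-c\,\mathrm{Ent}+C\big(r^2\mathcal E+N\chi+N/r+\Lambda\big)\Big)-\frac1p\mathcal E-2v.$$
Choose $r=c_3N/\sqrt p$ with $c_3$ small. Then $\mathcal E/(2p)$ absorbs the term with $r^2\mathcal E$. By Proposition 5,
$$\epsilon^2N\chi\le C\frac mN(\mathcal E+v)+CN^{-3}.$$
The remaining dissipation absorbs the first term here when $p\le p_*=c_1N/m$ and $c_1$ is small. We take $c_0\le c_1/2$, so that $p_*\ge2$. Since $\epsilon^2$ is of order $N^{-2}$, (B.1) follows.

**Proof of Proposition 6.** We vary the exponent, as in Gross's argument [13]. The function $\mathcal G(t,p)=\log\|h_t\|_p$ is $C^1$, and $\partial_p\mathcal G=\mathrm{Ent}/p^2$. It is convex in $1/p$, and $\mathcal G(t,1)\le0$. Hence $\mathrm{Ent}\ge2\mathcal G(t,2)$ at $p=2$.

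By (B.1), there is a constant $K$ such that $\mathrm{Ent}\ge K\Lambda\sqrt p$ implies $\partial_t\mathcal G\le-N^{-2}$. Set
$$y(t)=\max_{2\le p\le p_*}\big(\mathcal G(t,p)+2K\Lambda p^{-1/2}\big).$$
At a maximizer $p>2$, the derivative in $p$ is nonnegative, which means $\mathrm{Ent}\ge K\Lambda\sqrt p$. At a maximizer $p=2$, the same inequality holds as soon as $y\ge3K\Lambda$.

So the right derivative of $y$ is at most $-N^{-2}$ whenever $y\ge3K\Lambda$. Since $y(0)\le CN$, we have $y(t)\le3K\Lambda$ for all $t\ge CN^3$. ∎

## C Volume law in the mesoscopic regime

We prove Theorem 2. Let $G_{xy}=\mathrm{Tr}(\rho\,c_y^\dagger c_x)$ be the matrix of coherences, and $G_{AB}$ its block with $x\in A$ and $y\in B$. We first show that this block is large. Since the state is not Gaussian, a second argument is needed to deduce mutual information.

**Comparison with the free evolution.** Start in the steady state, and let $\bar G_t=\mathbb E[G_t\,|\,W]$ be conditioned on the hopping noise only. Then $\bar G_0=\mathrm{diag}(n_j)$. The conditioned state solves (2) with $g=0$ and the additional drift $g\sum_j\mathcal D[z_j]$. So $\bar G_t$ solves the closed QSSEP equation with an additional drift $gR_t$.

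We claim that $\|R_t\|_{\rm op}\le C$. It is enough to bound the norm of $\sum_j[z_j,[z_j,c^\dagger(\phi)c(\phi')]]$ for unit vectors $\phi$ and $\phi'$. In the Leibniz expansion, the mixed term has norm at most
$$C\sum_j(|\phi_j|+|\phi_{j+1}|)(|\phi'_j|+|\phi'_{j+1}|)\le C.$$
The other two terms contain $\sum_x\phi_x(\hat n_{x-1}+\hat n_{x+1})c_x^\dagger$, with $\hat n_0=\hat n_{N+1}=0$, or the adjoint of its analogue for $\phi'$. Split this sum according to $x$ modulo $3$. Each part $O$ is a sum of odd operators with disjoint supports, so
$$\|O\|_{\rm op}^2\le\|\{O,O^\dagger\}\|_{\rm op}\le C\sum_x|\phi_x|^2.$$
This proves the claim.

The homogeneous free evolution is $G\mapsto U_tGU_t^\dagger$. Here $U_t$ is the one-particle propagator, damped at rates $\gamma_a/2$ and $\gamma_b/2$ at the ends. Its increments are contractions. If $G^0_t$ is the free solution started from $\mathrm{diag}(n_j)$, Duhamel's formula gives
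$$\|\bar G_t-G^0_t\|_{\rm HS}\le Cgt\sqrt N.\tag{C.1}$$

**Coherences across the cut.** The matrix $G_t^0-\mathrm{diag}(n_j)$ has mean zero. It solves the homogeneous equation with an additive noise of amplitude $|\epsilon|$ on the entries $(j,j+1)$ and $(j+1,j)$. Duhamel's formula for its second moments gives, for $x\ne y$,
$$\mathbb E|G^0_{xy}(t)|^2=\epsilon^2\sum_j\int_0^t\mathbb E\big[|U_{xj}U_{y,j+1}|^2+|U_{x,j+1}U_{yj}|^2\big](s)\,ds .$$
The integrand is at least $\frac12\mathbb E|U_{xj}U_{y,j+1}-U_{x,j+1}U_{yj}|^2$. This last expectation is the transition probability from $\{j,j+1\}$ to $\{x,y\}$ for two exclusion particles killed at the ends.

Take $t=\tau N^2$ with $3\sqrt\tau<\min(\kappa,1-\kappa)$. Suppose $|j-\kappa N|\le\sqrt t$ and $t/2\le s\le t$. On the diffusive scale, two stirring particles converge to independent Brownian motions. For large $N$, the probability that both survive until time $s$, with one in $A$ and one in $B$, is therefore bounded below by an absolute constant. Hence
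$$\mathbb E\|G^0_{AB}(t)\|_{\rm HS}^2\ge c\,\tau^{3/2}N.$$
The error in (C.1) is at most $C\Gamma\tau\sqrt N$, which is small compared with $\tau^{3/4}\sqrt N$ for small $\tau$. By Jensen's inequality and stationarity, $\mathbb E\|G_{AB}\|_{\rm HS}^2\ge2s_0N$ for some $s_0=s_0(\kappa,\Gamma)>0$. As $\|G_{AB}\|^2_{\rm HS}\le N$, the event $\|G_{AB}\|^2_{\rm HS}\ge s_0N$ has probability at least $s_0$.

**From coherences to mutual information.** Fix a state in this event. The singular values of $G_{AB}$ are at most $1$, so at least $s_0N/2$ of them are at least $\sqrt{s_0/2}$. This gives orthonormal modes $d_i$ in $A$ and $d'_i$ in $B$ with $\mathrm{Tr}(\rho\,d_i^\dagger d_i')\ge\sqrt{s_0/2}$.

Form $N'=\lfloor s_0N/(2n)\rfloor$ disjoint groups of $n=\lceil4/s_0\rceil$ such pairs. For each group put $O=\sum_id_i^\dagger d'_i$, so that
$$O^\dagger O=\sum_{i,l}(d_id_l^\dagger)\,(d_i'^\dagger d'_l).$$
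In $\rho$, its expectation is at least $|\mathrm{Tr}\,\rho O|^2\ge2n$. In any product state of $A$ and $B$ it is at most $n$, being the pairing of two $n\times n$ contractions.

We now measure the groups in turn by local measurements, an idea used in [17]. Write $O^\dagger O$ as a sum of $n'$ products of Hermitian even observables of the $d$ modes and of the $d'$ modes. The number $n'$ and their norms are bounded in terms of $n$. Choose one product uniformly, measure its two factors, and record $n'$ times the product of the results. The record is bounded and has the same mean as $O^\dagger O$.

Observables of different groups commute, so in $\rho$ each record has mean at least $2n$. In $\rho_A\otimes\rho_B$ the state remains a product after each measurement, so each conditional mean is at most $n$. Data processing, the variational formula for relative entropy and Hoeffding's lemma give, for all $\lambda>0$,
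$$I(A:B)=D(\rho\|\rho_A\otimes\rho_B)\ge N'(\lambda n-C_n\lambda^2).$$
Choosing $\lambda$ small proves Theorem 2. ∎

## D Application to random circuits

We prove Theorem 3. For a gate $\mathsf U$, let $\vartheta=|\langle01|\mathsf U|10\rangle|^2$. Let each bond receive gates at Poisson rate $1/\mathbb E\vartheta$. This has the same stationary laws as the discrete circuit, and its mean diagonal evolves as the SSEP with $\gamma_a=\gamma_b=1$. We repeat the proof of Theorem 1 with $g=\xi=1$. It used the form of the dynamics in four further places.

*Jump operators.* Each bond contributes to $\mathcal L$ a multiple of a phase-covariant channel minus the identity. Such a channel has Kraus operators which shift the $\hat n_j^{(2)}$ by definite amounts. Taking them as jump operators, Lemma 4 holds unchanged.

*Dissipation.* The Kraus operators of a bulk bond span the same space as the $\mathsf U\otimes\mathsf U$ with $\mathsf U$ in the support of the gate law. By the density assumption, an operator commuting with them commutes with $\ell_j^{(2)}$ and $z_j^{(2)}$. These are quadratic forms in fixed finite dimension, so the bond contributes at least $c(e_j+i_j)$ to $\mathcal E$.

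A boundary gate contracts the distance of the end site from the reservoir state by a factor at most $\sqrt{1-\vartheta}$. The iterates of the two-replica boundary channel therefore converge to a reset. An operator commuting with its Kraus operators is fixed by the adjoint channel, hence is a scalar. Thus (A.4) and Proposition 5 hold.

*The drive.* On the two sites of a bulk bond,
$$\mathsf U\sigma\mathsf U^\dagger-\sigma=\epsilon\big(\vartheta(\hat n_j-\hat n_{j+1})+y\ell_j+\bar y\ell_j^\dagger\big),$$
where $|y|\le1$ and the phase of $y$ is uniform given $\vartheta$. So $\mathcal U$ has the form (9), with different $O(\epsilon^2)$ coefficients for the $T_j$ and two additional terms. One is a boundary term of norm $O(\epsilon^2)$. The other is $O(\epsilon^2)\sum_ju_j\tilde u_j$, where $u_j=u_{j,j+1}(\eta^1)$ and $\tilde u_j=u_{j,j+1}(\eta^2)$.

On words with no crossed letter at $j$ or $j+1$, the function $wu_j\tilde u_j$ vanishes except on the pairs $\zeta,\zeta'$ of Appendix A, where it takes opposite values. Hence
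$$|\mu[u_j\tilde u_j]|\le C\Big(\chi_j+\chi_{j+1}+\sqrt{e_j}+\sum_\zeta\sqrt{\mu(\zeta'')}\big(\sqrt{\mu(\zeta)}+\sqrt{\mu(\zeta')}\big)\Big).$$
By (B.2), the sum over $j$ is at most $C(k+N\chi+N\mathcal E)$. The new term $N\mathcal E$ is absorbed in the proof of (B.1) in the same way as $N\chi$. So Proposition 6 holds.

*Growth of $Z$.* The adjoint bulk generator still commutes with multiplication by $\mathbb S$. Applied to $\Sigma^{-1/2}$, it gives the same one-replica terms as (8). The remainder on each bond is an average of product operators of relative size $O(N^{-2})$, so Step 2 applies to the bulk.

A boundary gate acts by a channel $\mathcal N$, and $\|\mathcal NX\|_{\mathcal N\sigma}\le\|X\|_\sigma$ by the monotonicity of this norm under channels [18]. The state $\mathcal N\sigma$ is diagonal and equals $\sigma(1+O(1/N))$. So $\partial_tZ\le(C/N)Z$ again. The rest of Section 4 is unchanged.

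Finally, the gates of Ref. [3] are of three kinds:

- with probability $p_1$, a Haar-distributed free-fermion gate;
- with probability $p_2$, a uniformly random diagonal gate, possibly combined with a swap;
- otherwise, the identity or iSWAP.

The first two laws are phase-invariant, and their supports together generate all number-conserving gates. The identity and iSWAP normalize the group of phase rotations. Dressing them with independent uniform phases therefore does not change the evolution of $\rho$ modulo phase rotations, and these preserve $D(\rho\|\sigma)$. For $p_1,p_2>0$ the dressed circuit satisfies our hypotheses. ∎
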